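# Contextual Bandits with Loss-Dependent Feedback Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Side observations can remove the dependence of bandit regret on the number of actions. When the feedback graph is never revealed, the known $\sqrt{\alpha T}$ guarantees, where $\alpha$ is the independence number, need the graph to be independent of the losses. This fails in bidding and pricing, where one hidden variable determines both. We show that the contextual algorithm of Zhang et al. (2024) can have linear regret on its own bidding application for this reason.

We then determine what is achievable without independence. For every compact convex set of graph distributions, every rule for disclosing the graph and every horizon, one covering program gives the minimax regret up to logarithmic factors. We also give a guarantee when the graph distribution must be learned with log loss.

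The characterization yields several new tight rates. If the edges are independent and the losses are chosen after the graph, the worst-case rate is $\alpha^{1/4}T^{3/4}$. If an adversary picks the hidden graph from $m$ known candidates, the regret is of order $\sqrt T$ however many actions there are. The worst-case price of hiding the graph is then $2^{\Theta(m)}$, and it drops to $2^{\tilde\Theta(\sqrt m)}$ when induced acyclic subgraphs have size polynomial in $m$.

## 1 Introduction

We study contextual bandits in which an action can reveal the losses of other actions. In each of $T$ rounds, a learner sees a context and picks one of $K$ actions. She then observes the losses of its out-neighbors in a directed feedback graph, which may stay hidden otherwise. The graph is allowed to depend on the losses of the same round. In a first-price auction, for example, the competing price decides both what each bid earns and which other bids the learner can evaluate.

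If the graphs are strongly observable and are disclosed after each round, $\tilde O(\sqrt{\alpha T})$ regret is achievable (Alon et al., 2015). For hidden graphs, Cohen et al. (2016) obtained the same rate when the losses are i.i.d. and independent of the graphs. They also constructed a dependent instance with regret $\Omega(\sqrt{KT})$ and $\alpha=O(1)$. Zhang et al. (2024), motivated by bidding, proposed to learn a model of the graph from the context. Their assumptions constrain only the mean loss and the mean graph. Their proof, however, also uses that observing a loss does not change its mean, and their guarantees fail without this (Proposition 5.5). So the motivating question remains open: *given a model of the feedback graph, how much are side observations worth when the graph and the losses are dependent?*

**Contributions.** We answer this question for every graph model. We define an effective number of actions $\beta_\varepsilon$ by a covering program, and prove that the minimax regret against $N$ policies is
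$$\tilde\Theta\Big(\min\Big\{T,\ \inf_\varepsilon\Big(\varepsilon T+\frac{\beta_\varepsilon\log N}{\varepsilon}\Big)\Big\}\Big)$$
(Theorem 3.1). The upper bound allows adversarial losses, while the lower bound holds for realizable mean losses. No observability condition is needed. When the graph distribution is unknown and varies with the context, a log loss oracle gives a bound in terms of the true distribution of each round (Theorem 3.2).

We then evaluate the program. The table lists worst-case rates when the learner sees only her own out-neighborhood, omitting logarithmic factors and $\log N$.

| What is known about the graph | Minimax regret | Reference |
|---|---|---|
| Only its edge probabilities | Determined by the edges of probability near one | Theorem 5.2 |
| Its law, with independent edges | $\alpha^{1/4}T^{3/4}$ | Theorem 5.3 |
| A list of $m$ candidates | $2^{\Theta(m)}\sqrt{\alpha T}$ | Theorem 5.4 |
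| A list of $m$ candidates of acyclic number at most $m^2$ | $2^{\tilde\Theta(\sqrt m)}\sqrt T$ | Theorem 5.4 |
| It comes from a first-price auction | $T^{2/3}$ | Section 5.4 |

The lower bound in the last row is due to Cesa-Bianchi et al. (2024). Our algorithm keeps exponential weights over the policies and solves a convex program in each round. Unlike the algorithm of Zhang et al. (2024), it is not a reduction to squared loss regression.

**Related works.** Feedback graphs were introduced by Mannor and Shamir (2011). Disclosed graphs are treated by Kocák et al. (2014) and Alon et al. (2015, 2017), and with contexts by Zhang et al. (2023). Esposito et al. (2022) study random graphs drawn independently of the losses. Cortes et al. (2020) prove regret upper bounds for stochastic graphs that depend on the losses. Kocák and Carpentier (2023) characterize the regret of one fixed graph with self-loops at every horizon. For such a graph our program is essentially theirs, and both resemble the program of Graves and Lai (1997).

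Our algorithm is a form of exploration by optimization (Lattimore and Szepesvári, 2020; Lattimore and György, 2021); see Balagopalan et al. (2026) for contextual partial monitoring. Foster et al. (2022) bound the regret of any adversarial problem by a convexified decision-estimation coefficient. Their lower bound uses a localized coefficient and restricts the tails of the algorithm's regret. Here that coefficient ranges over all joint laws of a graph and $K$ losses. We show that perturbing one binary loss at a time is enough, and we obtain matching bounds in expectation, including the dependence on $N$. The duality between tests and estimators in Lemma 4.2 is in the spirit of Juditsky and Nemirovski (2009). The use of log loss through triangular discrimination follows Foster and Krishnamurthy (2021) and Zhang et al. (2024).

## 2 Preliminary

Let $[K]=\{1,\dots,K\}$ with $K\ge2$, and let $\Delta(S)$ be the set of distributions on $S$. We write $n(S)=\sum_{i\in S}n_i$ and $L=\log_2(2T)$. A graph is identified with its adjacency matrix.

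**Protocol.** There is a finite set $\mathcal W$ of hidden states. A state $\omega$ determines a graph $G(\omega)$. It also determines, for each action $i$, a signal $\sigma_i(\omega)$ from which row $i$ of $G(\omega)$ can be read. The graph is *partially revealed* if the signal is just this row, and *fully revealed* if it is the whole graph. A *graph model* is a known nonempty compact convex set $\mathcal Q\subseteq\Delta(\mathcal W)$. A singleton describes a known law, and $\Delta(\mathcal W)$ describes an adversarial state.

In round $t$ the environment, knowing the past, picks a context $x_t$ and a joint law of $(\omega_t,\ell_t)\in\mathcal W\times[0,1]^K$. The only restriction is that the law $\mu_t$ of $\omega_t$ lies in $\mathcal Q$. The learner sees $x_t$ and draws $i_t$. She then observes $\sigma_{i_t}(\omega_t)$ and every $\ell_{t,j}$ with $G_{i_tj}(\omega_t)=1$. Her regret against a class $\Pi$ of at most $N$ policies is
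$$\mathrm{Reg}=\max_{\pi\in\Pi}\mathbb E\sum_{t=1}^T\big(\ell_{t,i_t}-\ell_{t,\pi(x_t)}\big).$$
Let $\mathfrak R(\mathcal Q,T,N)$ be the minimax regret, maximized over such classes. If the mean losses are realizable by a class $\mathcal F$, taking $\Pi$ to be its greedy policies gives the regret of Zhang et al. (2024).

**Triangular discrimination.** Let $D(P,P')=\sum_o (P(o)-P'(o))^2/(P(o)+P'(o))$, with $0/0=0$. It is convex and satisfies data processing. By Cauchy–Schwarz,
$$(\mathbb E_PF-\mathbb E_{P'}F)^2\le D(P,P')\,(\mathbb E_PF^2+\mathbb E_{P'}F^2).\tag{1}$$
Comparison with the $\chi^2$ and Hellinger divergences gives
$$\mathrm{KL}\big(P\,\|\,\tfrac{P+P'}2\big)\le\tfrac12D(P,P'),\qquad D(P,P')\le2\,\mathrm{KL}(P\|P').\tag{2}$$
Also, $D(\mathrm{Ber}(\frac12),\mathrm{Ber}(\frac12-\eta))\le3\eta^2$ for $|\eta|\le\frac12$.

**Graph-theoretic numbers.** The independence number $\alpha(G)$ is the largest size of a vertex set with no edge between distinct members. The acyclic number is the largest size of a vertex set that induces no directed cycle other than self-loops. The two agree for undirected graphs. If $G$ has all self-loops, the theorem of Motzkin and Straus (1965), applied to the underlying undirected graph, gives
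$$\sum_{i,j}u_iu_jG_{ij}\ge\frac{\|u\|_1^2}{2\alpha(G)}\qquad\text{for all }u\ge0.\tag{3}$$
For a mean graph $g$, Zhang et al. (2024) define $\alpha(g)$ as the least value of $\mathbb E\,\alpha(G)$ over laws with mean $g$. If $g$ has unit diagonal, Jensen's inequality shows that (3) holds for $g$ and $\alpha(g)$.

**Effective number of actions.** Let $\Lambda$ be the set of laws of $(\omega,y)\in\mathcal W\times\{0,1\}$ whose first marginal is in $\mathcal Q$. The bit $y$ stands for the loss of one action. The *shift* of $\lambda\in\Lambda$ is $s(\lambda)=\frac12-\mathbb E_\lambda y$, and $\Lambda_\delta$ is the set of laws with shift $\delta$. For $\mu\in\mathcal Q$, let $\bar\mu=\mu\otimes\mathrm{Ber}(\frac12)$.

What action $i$ reveals about action $j$ is
$$o_{ij}(\omega,y)=\big(\sigma_i(\omega),\ yG_{ij}(\omega)\big).$$
Let $D_{ij}(\mu,\lambda)$ be the triangular discrimination between the laws of $o_{ij}$ under $\bar\mu$ and under $\lambda$. A vector $n\in\mathbb R_+^K$ **$\delta$-covers** a set $S$ at $\mu$ if
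$$\sum_in_iD_{ij}(\mu,\lambda)\ge\delta\qquad\text{for all }j\in S\text{ and }\lambda\in\Lambda_\delta.$$
For $0<\varepsilon\le\frac18$, define
$$\beta_\varepsilon=\sup_{\mu,\delta,S,a}\ \inf\Big\{\varepsilon n_a+\delta\,n(S\setminus\{a\})+n([K]\setminus S)\ :\ n\ \delta\text{-covers }S\text{ at }\mu\Big\}.\tag{4}$$
The supremum is over $\mu\in\mathcal Q$, $\delta\in[\varepsilon,\frac18]$ and $a\in S\subseteq[K]$ with $|S|\ge2$. We set $\inf\emptyset=\infty$. Think of $a$ as the best action and $S$ as its close competitors. The program finds the cheapest experiment that detects a shift in any of their losses, however the shift is correlated with the state.

We always have $\beta_\varepsilon\ge\frac13$. To see this, take $\delta=\varepsilon$ and $y$ independent of $\omega$, so that every $D_{ij}\le3\varepsilon^2$. We also use a version of the program that explores only inside $S$:
$$\beta^{\rm in}_\varepsilon(\mu)=\sup_{\delta\in[\varepsilon,1/8],\ S\ne\emptyset}\ \inf\{\delta\,n(S): n\text{ is supported on }S\text{ and }\delta\text{-covers }S\text{ at }\mu\}.$$
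Clearly $\beta_\varepsilon\le\sup_\mu\beta^{\rm in}_\varepsilon(\mu)$.

## 3 Algorithms and Regret Guarantees

We may assume binary losses, since the learner can round each observed loss at random. Unbiased estimators of small variance need not exist, so we ask only for a one-sided bias.

Fix $\gamma\ge1$, an action $j$ and $p\in\Delta([K])$. For a function $v(i,o)\in[-3\gamma,3\gamma]$, write $\mathbb E_{p,\lambda}v$ for the mean of $v(i,o_{ij}(\omega,y))$ when $i\sim p$ and $(\omega,y)\sim\lambda$ independently. Call $v$ *optimistic* if
$$\mathbb E_{p,\lambda}v\le\mathbb E_\lambda y-\tfrac12\qquad\text{for all }\lambda\in\Lambda.$$
Its cost at $\mu$ adds its bias and its scaled second moment:
$$J_j(p,v,\mu)=\mathbb E_{p,\bar\mu}\big[-v+v^2/\gamma\big].$$
The constant $-\frac12$ is optimistic and has cost at most $1$.

> **Algorithm 1.** Start with equal weights on $\Pi$. In round $t$:
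>
> 1. Let $q_j$ be the normalized weight of the policies with $\pi(x_t)=j$.
> 2. **Case 1 (known model).** Let $h$ be the action with $q_h>\frac12$, if there is one, and let $r_j=\min\{q_j,1-q_j\}$. Choose $p$ and optimistic $v_1,\dots,v_K$ to minimize
> $$\tfrac12\|p-q\|_1+2\max_{\mu\in\mathcal Q}\sum_jr_jJ_j(p,v_j,\mu).\tag{5}$$
> **Case 2 (learned law).** Get $\hat\mu_t$ from an oracle. Leave $h$ undefined and set $p=r=q$. Let $v_j$ be an optimistic minimizer of $J_j(q,\cdot,\hat\mu_t)$.
> 3. Play $i_t\sim p$. Compute $Z_j=v_j(i_t,o_{i_tj}(\omega_t,y_j))$, where $y_j=\ell_{t,j}$ for $j\neq h$ and $y_h=1-\ell_{t,h}$.
> 4. If $h$ is undefined, set $\hat c_j=Z_j$. Otherwise set $\hat c_h=0$ and $\hat c_j=Z_j+Z_h$ for $j\ne h$.
> 5. Multiply the weight of each $\pi$ by $\exp(-\hat c_{\pi(x_t)}/(6\gamma))$.
> 6. In Case 2, draw $j_t\sim q$ independently and train the oracle on the pair $(i_t,j_t)$.

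Problem (5) is convex in the variables $p$ and $p_iv_j(i,o)$. There are $O(K^2|\mathcal W|)$ of them, and the constraints can be checked by linear optimization over $\mathcal Q$. To state the main theorem, put
$$\Phi(d)=\min\Big\{T,\ \inf_{1/(8T)\le\varepsilon\le1/8}\Big(\varepsilon T+\frac{d\,\beta_\varepsilon}{\varepsilon}\Big)\Big\}.$$

**Theorem 3.1.** *For every graph model, every $T$ and every $N\ge2KT$,*
$$\frac1{2560}\,\Phi\Big(\Big\lfloor\frac{\log N}{\log(2KT)}\Big\rfloor\Big)\ \le\ \mathfrak R(\mathcal Q,T,N)\ \le\ 48\,\Phi(L\log N).$$
*Case 1 of Algorithm 1 attains the upper bound, which holds for all $N$. The lower bound holds even if the mean losses are realizable by a known class of size at most $N$.*

The two sides differ by a factor $O(\log(2T)\log(KT))$.

Next suppose that $\mathcal Q$ is large but $\mu_t$ is predictable from the context. When estimating action $j$, we may replace $\sigma_i$ by any coarser signal $\sigma_{ij}$ that determines $G_{ij}$. The quantities $o_{ij}$, $D_{ij}$ and $\beta^{\rm in}_\varepsilon$ are then defined with $\sigma_{ij}$.

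The oracle sees $x_t$, outputs $\hat\mu_t\in\mathcal Q$, and suffers log loss on $\sigma_{i_tj_t}(\omega_t)$. We assume that its expected total loss exceeds that of the true laws $\mu_t$ by at most $\mathrm{Reg}_{\sf Log}$. If $\mu_t$ is a function of $x_t$ from a finite class $\mathcal M$, the Bayes mixture achieves $\mathrm{Reg}_{\sf Log}=\log|\mathcal M|$.

**Theorem 3.2.** *For every $\gamma\ge1$, Case 2 of Algorithm 1 guarantees, simultaneously for all $\varepsilon\in[\frac1{8T},\frac18]$,*
$$\mathrm{Reg}=O\Big(\varepsilon T+\frac L\gamma\,\mathbb E\sum_{t=1}^T\beta^{\rm in}_\varepsilon(\mu_t)+\gamma\,(\log N+\mathrm{Reg}_{\sf Log})\Big).$$

## 4 Analysis

We first bound the regret by the cost of the estimators. We then turn covers into estimators of low cost. The lower bound is proved in Appendix A.

**Lemma 4.1.** *In both cases,*
$$\mathrm{Reg}\le6\gamma\log N+\mathbb E\sum_t\Big[\tfrac12\|p_t-q_t\|_1+2\sum_jr_{t,j}J_j(p_t,v_{t,j},\mu_t)\Big].$$

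*Proof.* Since $|\hat c_j|\le6\gamma$, the usual exponential weights argument, with $e^{-z}\le1-z+z^2$ for $z\ge-1$, gives for every $\pi$
$$\sum_t\big(\langle q_t,\hat c_t\rangle-\hat c_{t,\pi(x_t)}\big)\le6\gamma\log N+\frac1{6\gamma}\sum_{t,j}q_{t,j}\hat c_{t,j}^2.\tag{6}$$

Condition on the past and on the environment's choice in round $t$. Let $\lambda$ be the law of $(\omega_t,y_j)$ and $\lambda'$ the law of $(\omega_t,1-y_j)$. Both belong to $\Lambda$, and their average is $\bar\mu_t$. The bias $e_j=\mathbb Ey_j-\frac12-\mathbb EZ_j$ is nonnegative, and so is the bias under $\lambda'$. Hence
$$0\le e_j\le2\,\mathbb E_{p,\bar\mu_t}[-v_j],\qquad\mathbb EZ_j^2\le2\,\mathbb E_{p,\bar\mu_t}v_j^2.$$

Let $c_j=\mathbb E\ell_{t,j}-\mathbb E\ell_{t,h}$, or $c_j=\mathbb E\ell_{t,j}-\frac12$ if $h$ is undefined. Either way,
$$\mathbb E\hat c_j\le c_j,\qquad\langle q,c-\mathbb E\hat c\rangle=\sum_jr_je_j,\qquad\sum_jq_j\mathbb E\hat c_j^2\le2\sum_jr_j\mathbb EZ_j^2.$$
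The expected regret of the round is at most $\frac12\|p-q\|_1+\langle q,c\rangle-c_{\pi(x_t)}$. Taking expectations in (6) finishes the proof. ∎

**Lemma 4.2.** *Let $0<\delta\le\frac18$. If $\gamma p/4$ $\delta$-covers $\{j\}$ at $\mu$, then some optimistic $v$ has $J_j(p,v,\mu)\le2\delta$.*

*Proof.* For functions $u(i,o)\in[-1,1]$ and $\lambda\in\Lambda$, let
$$\Psi(u,\lambda)=s(\lambda)+\gamma\big(\mathbb E_{p,\lambda}u-\mathbb E_{p,\bar\mu}u+\mathbb E_{p,\bar\mu}u^2\big).$$
Fix $\lambda$. Let $P_i$ and $P_i'$ be the laws of $o_{ij}$ under $\bar\mu$ and $\lambda$. The choice $u(i,\cdot)=\frac{P_i-P_i'}{2(P_i+P_i')}$ gives
$$\Psi(u,\lambda)\le s(\lambda)-\frac\gamma4\sum_ip_iD_{ij}(\mu,\lambda).$$
If $s=s(\lambda)\le\delta$, this is at most $\delta$. Otherwise $\bar\mu+\frac\delta s(\lambda-\bar\mu)$ lies in $\Lambda_\delta$. The covering property and convexity of $D$ then give $\frac\gamma4\sum_ip_iD_{ij}(\mu,\lambda)\ge s$, so the right side is at most $0$.

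Since $\Psi$ is convex in $u$ and affine in $\lambda$, the minimax theorem gives one $u$ with $\Psi(u,\lambda)\le\delta$ for all $\lambda$. Put $b=\max_\lambda\{s(\lambda)+\gamma\mathbb E_{p,\lambda}u\}$ and $v=\gamma u-b$. Then $\mathbb E_{p,\lambda}v\le-s(\lambda)$ for all $\lambda$.

The bias $e=-\mathbb E_{p,\bar\mu}v$ is nonnegative and satisfies $e+\gamma\mathbb E_{p,\bar\mu}u^2\le\delta$. So $|b|\le\gamma+\delta$ and $|v|\le3\gamma$. Finally, $J_j\le e+\gamma\mathbb E_{p,\bar\mu}u^2+e^2/\gamma\le2\delta$. ∎

### 4.1 Analysis for Known Graph Models

**Lemma 4.3.** *Let $\varepsilon\in[\frac1{8T},\frac18]$ with $\beta_\varepsilon<\infty$, and let $\gamma=8L\beta_\varepsilon/\varepsilon$. For every $q$, the value of (5) is at most $20\varepsilon$.*

*Proof.* Write $\frac12\|p-q\|_1=\max_{\xi\in[0,1]^K}\langle p-q,\xi\rangle$. The objective is affine in $(\xi,\mu)$. It is convex and continuous on the compact convex set of feasible $(p,p_iv_j)$. By the minimax theorem we may fix $(\xi,\mu)$ first. After subtracting a constant, assume $\min_j\xi_j=\xi_a=0$.

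Let $\xi'_j=\xi_j$ for $j\ne a$, and $\xi'_a=\min_{j\neq a}\xi_j$. Since $r_j\le q_j$ and $r_a\le1-q_a$,
$$\sum_jr_j\xi'_j\le2\langle q,\xi\rangle.\tag{7}$$

Consider the scales $\delta\in\{\varepsilon,2\varepsilon,4\varepsilon,\dots\}$ that are at most $\frac18$. There are at most $L$ of them. Each set $S_\delta=\{j:\xi'_j\le16\delta\}$ is either empty or contains $a$ and another action. At the largest scale it is $[K]$. For each nonempty $S_\delta$, take a $\delta$-cover $n^\delta$ whose cost in (4) is at most $2\beta_\varepsilon$.

The vector $\frac4\gamma\sum_\delta n^\delta$ has total mass at most $8L\beta_\varepsilon/(\gamma\varepsilon)=1$. Put the remaining mass on $a$ to obtain $p$. Then
$$\langle p,\xi\rangle\le\frac4\gamma\cdot L\cdot16\cdot2\beta_\varepsilon=16\varepsilon.$$
Apply Lemma 4.2 at the smallest scale with $j\in S_\delta$. It gives $v_j$ with $J_j\le2\varepsilon+\xi'_j/4$. By (7), $2\sum_jr_jJ_j\le4\varepsilon+\langle q,\xi\rangle$. Adding $\langle p-q,\xi\rangle$ proves the claim. ∎

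*Proof of the upper bound in Theorem 3.1.* Lemmas 4.1 and 4.3 give $\mathrm{Reg}\le20\varepsilon T+48L\beta_\varepsilon\log N/\varepsilon$. Optimize over $\varepsilon$ and use $\mathrm{Reg}\le T$. ∎

### 4.2 Analysis for Learned Graph Laws

Optimism is required for all laws in $\Lambda$. A wrong prediction can therefore make an estimator more costly, but it cannot make it invalid.

**Lemma 4.4.** *Let $v$ be optimistic for $(q,j)$ and let $\mu,\mu'\in\mathcal Q$. Let $\rho_j$ be the average over $i\sim q$ of the triangular discrimination between the laws of $\sigma_{ij}$ under $\mu$ and $\mu'$. Then*
$$J_j(q,v,\mu)\le3J_j(q,v,\mu')+16\gamma\rho_j.$$

*Proof.* Call the two costs $J$ and $J'$. Appending an independent fair bit does not change $D$, so the two laws of $(i,o_{ij})$ have discrimination $\rho_j$. The function $F=-v+v^2/\gamma$ satisfies $F^2\le16v^2$. Optimism gives $\mathbb E_{q,\bar\mu}v^2\le\gamma J$, and likewise for $\mu'$. By (1),
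$$J-J'\le4\sqrt{\gamma\rho_j(J+J')}\le\tfrac12(J+J')+8\gamma\rho_j.\qquad∎$$

**Lemma 4.5.** *For all $q$, $\mu$ and $\varepsilon\in[\frac1{8T},\frac18]$,*
$$\sum_jq_j\min_vJ_j(q,v,\mu)\le2\varepsilon+256L\beta^{\rm in}_\varepsilon(\mu)/\gamma,$$
*where the minimum is over optimistic $v$.*

*Proof.* Use the scales of Lemma 4.3. Let $U_\delta$ be the set of actions that $\gamma q/4$ does not $\delta$-cover, and suppose $q(U_\delta)>0$. For each $j\in U_\delta$, pick $\lambda_j\in\Lambda_\delta$ with $\sum_iq_iD_{ij}(\mu,\lambda_j)<4\delta/\gamma$.

Set $w_i=\sum_{j\in U_\delta}q_jD_{ij}(\mu,\lambda_j)$. By Markov's inequality, $S=\{i\in U_\delta:w_i\le8\delta/\gamma\}$ has $q(S)\ge q(U_\delta)/2$. Any $\delta$-cover $n$ of $S$ supported on $S$ satisfies
$$\delta q(S)\le\sum_{i\in S}n_iw_i\le8\delta\,n(S)/\gamma.$$
Hence $\delta q(U_\delta)\le16\beta^{\rm in}_\varepsilon(\mu)/\gamma$.

For each $j$, use Lemma 4.2 at the first scale that covers $j$, or the constant estimator if there is none. This gives $\min_vJ_j\le2\varepsilon+16\sum_\delta\delta\,\mathbf 1\{j\in U_\delta\}$. Average over $j\sim q$. ∎

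*Proof of Theorem 3.2.* Apply Lemma 4.4, then the minimality of $v_{t,j}$ at $\hat\mu_t$, then Lemma 4.4 again:
$$J_j(q_t,v_{t,j},\mu_t)\le9\min_vJ_j(q_t,v,\mu_t)+64\gamma\rho_{t,j}.$$
The expected excess log loss is a sum of KL divergences, so (2) gives $\mathbb E\sum_{t,j}q_{t,j}\rho_{t,j}\le2\mathrm{Reg}_{\sf Log}$. Combine this with Lemmas 4.1 and 4.5. ∎

## 5 Applications

In this section all graphs have all self-loops and are partially revealed. The theorems are proved in Appendix B.

### 5.1 Known Edge Probabilities

Let $\alpha_\varepsilon(g)$ be the independence number of the graph $\{(i,j):g_{ij}\ge1-\varepsilon\}$. As in the missing-data bounds of Manski (1990), an observation that is rarely missing has small bias.

**Lemma 5.1.** *Let $\mu$ have mean graph $g$. If $g_{ij}\ge1-\delta$, then $D_{ij}(\mu,\lambda)\ge\delta^2/4$ for all $\lambda\in\Lambda_\delta$. Moreover, $\beta^{\rm in}_\varepsilon(\mu)\le8\alpha_\varepsilon(g)$. Both claims also hold with $\sigma_{ij}=G_{ij}$.*

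*Proof.* The statistic $yG_{ij}$ has mean at least $(1-\delta)/2$ under $\bar\mu$ and at most $\frac12-\delta$ under $\lambda$. So (1) gives the first claim.

For the second, consider the linear program for fractionally dominating $S$ from within $S$, using the edges with $g_{ij}\ge1-\varepsilon$. By (3), every dual solution $u$ satisfies $\|u\|_1^2/(2\alpha_\varepsilon(g))\le\|u\|_1$. So there is a primal solution $z$ of mass at most $2\alpha_\varepsilon(g)$. Take $n=4z/\delta$. ∎

Take $\mathcal Q$ to be all laws on graphs and $\sigma_{ij}=G_{ij}$. The graph realizability and log loss assumptions of Zhang et al. (2024) then supply our oracle: let $\hat\mu_t$ be the product law with the predicted mean. If $g^\star$ is the true mean graph and $A\ge\mathbb E\sum_t\alpha_\varepsilon(g^\star(x_t))$, Theorem 3.2 with $\gamma$ tuned to $A$ gives
$$\mathrm{Reg}=\tilde O\Big(\varepsilon T+\sqrt{A\,(\log N+\mathrm{Reg}_{\sf Log})}\Big).$$
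This requires no assumption on the losses.

The next theorem shows that, when only $g$ is known, the other edges are of no use. Define
$$\mathrm{dom}_\varepsilon(g)=\max_S\min\Big\{z(S)+\frac{z([K]\setminus S)}\varepsilon:\ z\ge0,\ \sum_{i:\,g_{ij}\ge1-\varepsilon}z_i\ge1\ \ \forall j\in S\Big\}.$$

**Theorem 5.2.** *If $\mathcal Q$ consists of all laws with mean graph $g$, then $\frac13\mathrm{dom}_{2\varepsilon}(g)\le\beta_\varepsilon\le4\,\mathrm{dom}_\varepsilon(g)$.*

For example, let $g_{ij}=0.99$ for $i\neq j$. Then $\alpha(g)=1$, but $\mathrm{dom}_\varepsilon(g)=K$ for $\varepsilon<0.01$.

### 5.2 Independent Edges

Independence among the edges helps, even if the losses are chosen after seeing the whole graph.

**Theorem 5.3.** *Let $\mathcal Q=\{\mu\}$, where $\mu$ has independent edges and mean $g$ with $\alpha(g)\le\alpha$. Then*
$$\beta_\varepsilon\le8\alpha\log_2K+16\alpha/\varepsilon^2.$$
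*Conversely, for every integer $\alpha\ge2$ and every $\varepsilon\le\frac1{32}$, some such law with $K=O(\alpha/\varepsilon^2)$ has $\beta_\varepsilon=\Omega(\alpha/\varepsilon^2)$.*

By Theorem 3.1, the worst-case minimax regret over these laws is $\tilde\Theta(\min\{T,(\alpha\log N)^{1/4}T^{3/4}\})$.

### 5.3 A Known List of Graphs

Now let $\mathcal W=[m]$ and $\mathcal Q=\Delta([m])$. The adversary picks the losses together with one of $m$ known graphs. This is the adversarial model of Cohen et al. (2016), restricted to a list. By Theorem 3.1, a bound $\beta_\varepsilon\le B$ for all $\varepsilon$ gives regret $O(\sqrt{BT\log(2T)\log N})$, whatever the value of $K$.

**Theorem 5.4.** *Suppose that every graph on the list has independence number at most $\alpha$ and acyclic number at most $\bar\alpha$. For all $\varepsilon$:*

*(a) $\beta_\varepsilon\le m^42^m\alpha$.*

*(b) If the graphs are undirected, $\beta_\varepsilon\le m^6\binom{m+\alpha}\alpha^2$.*

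*(c) $\beta_\varepsilon\le\exp\big(O(\sqrt m\,\log^{5/2}(2m\bar\alpha))\big)$.*

*Conversely, for all large $m$:*

*(d) Some list has $\beta_\varepsilon\ge2^{\Omega(m)}\bar\alpha$ for all $\varepsilon\le\frac18$.*

*(e) Some list has $\bar\alpha\le m^2$ and $\beta_\varepsilon\ge2^{\Omega(\sqrt m)}$ for all $\varepsilon\le1/m$.*

The independence number is at most the acyclic number, so (d) shows that the exponential in (a) is necessary. Parts (c) and (e) match up to logarithms in the exponent. One case is left open: for directed graphs with $\alpha=m^2$ and unrestricted $\bar\alpha$, we only place the exponent between $\sqrt m$ and $m$.

### 5.4 Bidding in First-Price Auctions

In the application of Zhang et al. (2024), the actions are bids $b_1<\dots<b_K$. Given a competing price $w$ and a value $v$, bid $b_i$ has loss $\frac12(1-\mathbf 1\{b_i\ge w\}(v-b_i))$. A losing bid reveals the losses of all losing bids. A winning bid reveals its own loss and those of all higher bids.

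**Proposition 5.5.** *There is an i.i.d. auction with three bids that satisfies the realizability and oracle assumptions of Zhang et al. (2024), with $O(1)$ oracle regrets, on which their algorithm $\mathsf{SquareCB.UG}$ has regret $T/8$ for every $\gamma\ge20$. This also holds if the graph is fully revealed.*

*Proof.* Use the bids $0,\frac12,1$. Let $(w,v)$ be $(0,0)$ with probability $\frac14$ and $(\frac12,1)$ otherwise. The mean loss is $f^\star=(\frac12,\frac38,\frac58)$, and the first row of the mean graph $g$ is $(1,\frac14,\frac14)$. Every loss observed after bidding $0$ agrees with $f=(\frac12,\frac34,1)$.

Take the loss class $\{f^\star,f\}$ and the graph class $\{g\}$. The loss oracle predicts $f$ until its first error and then runs the aggregating algorithm. Its regret is $O(1)$ on every sequence.

Given $f$, the algorithm chooses $p$ to minimize
$$\sup_{i^\star,\,z\in[0,1]^3}\Big\{\langle p,z\rangle-z_{i^\star}-\frac\gamma4\sum_{i,j}p_ig_{ij}(f_j-z_j)^2\Big\}.$$
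If $p$ puts all its mass on the bid $0$, this is at most $\max\{0,-\frac14+\frac5\gamma\}=0$. For any other $p$ it is positive, as $z=f$ and $i^\star=1$ show. So the algorithm bids $0$ forever. ∎

Theorem 3.1 gives a valid guarantee for this problem. For $i<j$, the edge $(i,j)$ is missing exactly when $b_i<w\le b_j$. These events are disjoint for consecutive members of an independent set, so $\alpha_\varepsilon\le1+1/\varepsilon$ under every law of $w$. Lemma 5.1 then gives
$$\mathrm{Reg}=\tilde O\big(T^{2/3}(\log N)^{1/3}\big)$$
for adversarial contexts, prices and values, with any number of bids. Cesa-Bianchi et al. (2024) prove the rate $T^{2/3}$ against a fixed bid in i.i.d. and smoothed environments. Their lower bound shows that the exponent cannot be improved.

## A Omitted Details in Section 4

We prove the lower bound in Theorem 3.1. Separate blocks of contexts provide the factor $\log N$, as in Agarwal et al. (2012).

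**Lemma A.1.** *Let $d\in[T]$, $N\ge(2KT)^d$ and $\varepsilon\in[\frac1{8T},\frac18]$. If $\beta_\varepsilon>\varepsilon^2T/d$, then $\mathfrak R(\mathcal Q,T,N)\ge\varepsilon T/320$.*

*Proof.* Choose $(\mu,\delta,S,a)$ for which the infimum in (4) exceeds $\varepsilon^2T/d$. Put
$$\tau=\lfloor T/d\rfloor,\qquad M=\lceil\delta/\varepsilon\rceil\le T,\qquad\theta=\frac\varepsilon{5\delta},\qquad R=\frac{\theta\delta\tau}{32}=\frac{\varepsilon\tau}{160}.$$

*One block.* In each of $\tau$ rounds, every context $k\in[M]$ appears with probability $\theta$. Otherwise a dummy context appears, with $\omega\sim\mu$ and zero losses. On contexts in $[M]$, the losses are $\ell_j=(y_j+\xi_j)/2$ for bits $y_j$. Here $\xi_a=0$, $\xi_j=\delta/4$ on $S\setminus\{a\}$, and $\xi_j=1$ outside $S$.

In the null instance, $\omega\sim\mu$ and the bits are fair and independent of everything else. If the regret of the block is at least $R$ under the null, the block is done. Otherwise there is a context $k$ on which the expected numbers of plays $t_i$ under the null satisfy
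$$\tfrac\delta8\,t(S\setminus\{a\})+\tfrac12\,t([K]\setminus S)\le R/M.$$
In particular, $t_a\ge\theta\tau-8R/\delta=\frac34\theta\tau$. The cost in (4) of the vector $n=4\delta t$ is at most
$$4\delta(\varepsilon\theta\tau+8R/M)\le5\varepsilon\theta\delta\tau=\varepsilon^2\tau.$$
So $n$ is not a $\delta$-cover of $S$. Hence some $j\in S$ and $\lambda\in\Lambda_\delta$ have $\sum_it_iD_{ij}(\mu,\lambda)<\frac14$.

Define an alternative instance that differs from the null only on context $k$. If $j\ne a$, draw $(\omega,y_j)$ from $(\lambda+\bar\mu)/2$. If $j=a$, draw $(\omega,1-y_a)$ from this law. The other bits stay fair and independent. In both cases, action $a$ is suboptimal by $\delta/8$ on context $k$.

By the chain rule and (2), the KL divergence from the null transcript to the alternative one is less than $\frac18$. Their total variation distance is therefore at most $\frac14$. Each context is drawn independently of the past, so the expected number of plays of $a$ on context $k$ changes by at most $\theta\tau/4$. The regret under the alternative is at least $\frac{\theta\tau}2\cdot\frac\delta8\ge R$.

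*All blocks.* Run $d$ consecutive blocks on disjoint sets of contexts, followed by dummy rounds. Choose the instance of each block after fixing the earlier ones. The total regret is at least $dR\ge\varepsilon T/320$.

The mean losses of an alternative depend only on $(k,j)$. So all possible mean loss functions lie in a fixed class of size at most $(MK+1)^d\le N$. Let $\Pi$ be its greedy policies. ∎

*Proof of the lower bound in Theorem 3.1.* Let $d$ be the smaller of $T$ and $\lfloor\log N/\log(2KT)\rfloor$. Let $\varepsilon^\star$ be the supremum of the $\varepsilon\in[\frac1{8T},\frac18]$ with $\beta_\varepsilon>\varepsilon^2T/d$. Since $\beta_\varepsilon\ge\frac13$, this set contains $\frac1{8T}$, and it contains $\frac18$ if $d=T$. Lemma A.1 gives $\mathfrak R\ge\varepsilon^\star T/320$.

If $\varepsilon^\star=\frac18$, this is $T/2560$. Otherwise, letting $\varepsilon$ decrease to $\varepsilon^\star$ shows that $\Phi(d)\le2\varepsilon^\star T$. ∎

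When $\delta=\varepsilon$ and $d=1$, the construction needs only the $K$ constant policies. All lower bounds in Appendix B use $\delta=\varepsilon$, so they also apply without contexts.

## B Omitted Details in Section 5

### B.1 Proof of Theorem 5.2

If $z$ is feasible for $\mathrm{dom}_\varepsilon$ on $S$ and $\delta\ge\varepsilon$, then $4z/\delta$ is a $\delta$-cover of $S$ by Lemma 5.1. This gives the upper bound.

For the lower bound, take $\delta=\varepsilon$ and let $\mu$ be the product law with mean $g$. For an action $j$, define $\lambda$ by drawing $y\sim\mathrm{Ber}(\frac12-\varepsilon)$ and then drawing the edges independently given $y$. If $g_{ij}<1-2\varepsilon$, the edge $(i,j)$ is present with probability $g_{ij}/(2\Pr[y])\le1$, where $\Pr[y]$ is the probability of the drawn value. Every other edge keeps its probability under $g$. The mean graph is still $g$.

If $g_{ij}<1-2\varepsilon$, then $y$ is fair given row $i$ whenever $G_{ij}=1$, so $D_{ij}=0$. Every other row is independent of $y$, so $D_{ij}\le3\varepsilon^2$. Thus if $n$ covers $S$, then $3\varepsilon n$ is feasible for $\mathrm{dom}_{2\varepsilon}$, at no more than three times the cost. Singletons $S$ contribute at most $1$ to $\mathrm{dom}_{2\varepsilon}$, so they are handled by $\beta_\varepsilon\ge\frac13$. ∎

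### B.2 Proof of Theorem 5.3

*Upper bound.* Fix $S$ and $\delta\ge\varepsilon$. Let $U\subseteq S$ be the part not yet covered, and suppose $|U|\ge4\alpha/\delta^2$. Put $d_j=\sum_{i\in U}g_{ij}$. Applying (3) to the indicator of $\{j\in U:d_j<|U|/(4\alpha)\}$ shows that this set has at most $|U|/2$ elements.

Any other $j\in U$ has $d_j\ge1/\delta^2$. The variable $X=\sum_{i\in U}G_{ij}$ has mean $d_j$ and variance at most $d_j$. So for $\lambda\in\Lambda_\delta$,
$$\mathbb E_\lambda[(\tfrac12-y)X]\ge\delta d_j-\tfrac12\sqrt{d_j}\ge\delta d_j/2.$$
By (1) with $F=(\frac12-y)G_{ij}$, the left side is at most $\sum_{i\in U}\sqrt{D_{ij}g_{ij}/2}$. Cauchy–Schwarz gives
$$\sum_{i\in U}D_{ij}\ge\delta^2d_j/2\ge\delta^2|U|/(8\alpha).$$
Hence weight $8\alpha/(\delta|U|)$ on each member of $U$ covers half of $U$, at cost $8\alpha$. After at most $\log_2K$ such steps, fewer than $4\alpha/\delta^2$ actions remain. By Lemma 5.1, each of them covers itself at cost $4$.

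*Lower bound.* Let $k=\lfloor(16\varepsilon)^{-2}\rfloor\ge4$ and $K=\alpha k+1$. Give each off-diagonal edge probability $1/\alpha$. A random partition into $\alpha$ cliques has the same mean, so $\alpha(g)\le\alpha$.

Fix $j$. Let $X=\sum_{i\ne j}G_{ij}$, which has mean $k$, variance $V\ge k/2$ and fourth central moment at most $4V^2$. Hölder's inequality gives $\mathbb E|X-k|\ge\sqrt V/2$. For $I=\mathbf 1\{X>k\}$, it follows that $C=\mathrm{Cov}(I,X)=\frac12\mathbb E|X-k|\ge\sqrt k/6$. Define $\lambda\in\Lambda_\varepsilon$ by
$$\mathbb E[\tfrac12-y\mid G]=\varepsilon-\frac{\varepsilon k}C\,(I-\mathbb EI).$$
This is valid because $\varepsilon+6\varepsilon\sqrt k\le\frac12$.

We have $\mathbb E[(\frac12-y)X]=0$. By symmetry, $\mathbb E[(\frac12-y)G_{ij}]=0$ for each $i\ne j$. The rest of row $i$ is independent of $(G_{ij},y)$, so $D_{ij}=0$. Row $j$ is independent of $y$, so $D_{jj}\le3\varepsilon^2$. Taking $S=[K]$ gives $\beta_\varepsilon\ge K/3$. ∎

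### B.3 Upper Bounds in Theorem 5.4

We reduce the bounds to a statement about matrices of rank at most $m$. A *configuration* consists of one graph $G$ from the list and a distribution $q$ on finitely many items. Item $k$ has an action $j_k$ and vectors $u_k\in\{0,1\}^m$ and $v_k\in\mathbb R^m$ with $\langle u_k,v_k\rangle=1$. Write
$$M_{kl}=\langle u_k,v_l\rangle,\qquad H_{kl}=G_{j_kj_l},\qquad\mathcal E=\mathbb E_{k,l\sim q}\big[H_{kl}M_{kl}^2\big].$$
Items with the same action are joined both ways in $H$. So $H$ inherits the bounds $\alpha$ and $\bar\alpha$.

**Lemma B.1.** *If every configuration has $\mathcal E\ge1/B$, then $\beta^{\rm in}_\varepsilon(\mu)\le m^4B/2$ for all $\mu$ and $\varepsilon$.*

*Proof.* Fix $S$ and $\delta$. By the minimax theorem, it suffices to show that
$$\max_{i\in S}\mathbb E\,D_{ij}(\mu,\lambda)\ge2\delta^2/(m^4B)$$
for every finitely supported distribution over pairs $(j,\lambda)\in S\times\Lambda_\delta$.

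For each pair, define $h\in\mathbb R^m$ by $h(\omega')=\mathbb E_\lambda[(\frac12-y)\mathbf 1\{\omega=\omega'\}]/\delta$. Its entries sum to $1$. The signal $\sigma_j$ partitions $[m]$ into at most $m$ cells, so some cell $C$ has $h(C)\ge1/m$. Make an item with action $j$, $u=\mathbf 1_C$ and $v=h/h(C)$.

Some state $\omega_0$ belongs to the chosen cell with probability at least $1/m$. Conditioning on this event gives a configuration with graph $G(\omega_0)$.

If $H_{kl}=1$, then $j_k$ observes $j_l$ throughout the cell $C_k$, since its row is constant there. Applying (1) to $F=(\frac12-y)\mathbf 1_{C_k}$ gives
$$D_{j_kj_l}(\mu,\lambda_l)\ge2\delta^2h_l(C_k)^2\ge2\delta^2M_{kl}^2/m^2.$$
Now take $i$ to be the action of an independent draw from the original distribution. Both draws satisfy the conditioning event with probability at least $1/m^2$, which proves the claim. ∎

*Proof of (a).* Group the items by $u$. There are at most $2^m$ groups, and $M_{kl}=1$ within a group. By (3) and Cauchy–Schwarz, $\mathcal E\ge2^{-m}/(2\alpha)$. ∎

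*Proof of (b).* Draw $R=\binom{m+\alpha}\alpha$ items independently. By Ramsey's theorem, $m+1$ of the draws form a clique in $H$. Their submatrix of $M$ is singular and has unit diagonal. It is therefore not strictly diagonally dominant, and some off-diagonal entry has absolute value at least $1/m$. Hence $R^2\mathcal E\ge1/m^2$. ∎

For (c), we use the outlier removal theorem of Dunagan and Vempala (2004) in the following special case. There is $\kappa=O(m\log(2m))$ such that every distribution on $\{0,1\}^m$ has an event $A$ of probability at least $\frac12$ with
$$\langle w,u'\rangle^2\le\kappa\,\mathbb E[\langle w,u\rangle^2\mid u\in A]\qquad\text{for all }u'\in A,\ w\in\mathbb R^m.\tag{8}$$
Put $\tau=\frac14(2\kappa)^{-1/2}$. For distributions $\nu,\nu'$ on items, let
$$\mathrm{bad}(\nu,\nu')=\Pr_{k\sim\nu,\,l\sim\nu'}\big[\,|M_{kl}|\le\tau\,\big].$$
The next lemma adapts the hyperplane rounding in Rothvoß's (2014) proof of Lovett's (2016) bound for the log-rank problem.

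**Lemma B.2.** *For every $\theta\in(0,1)$ there is $t=O(\sqrt\kappa\log(2\kappa/\theta))$ with the following property. For every distribution $\nu$ on items, there are distributions $\nu_0,\nu_1\le2\cdot4^t\nu$ with $\mathrm{bad}(\nu_0,\nu_1)\le\theta$.*

*Proof.* Condition $\nu$ on the event in (8), and let $\Sigma=\mathbb E\,uu^\top$ under the conditioned law. Using the pseudoinverse, define
$$a_k=\Sigma^{-1/2}u_k/\sqrt\kappa,\qquad b_l=\Sigma^{1/2}v_l/\|\Sigma^{1/2}v_l\|,\qquad x_{kl}=\langle a_k,b_l\rangle.$$
By (8), $\|a_k\|\le1$. Taking $w=v_l$ and $u'=u_l$ in (8) gives $\|\Sigma^{1/2}v_l\|\ge\kappa^{-1/2}$. Hence $|M_{kl}|\ge|x_{kl}|$.

Also $\mathbb E\,x_{kl}^2=1/\kappa$ and $|x_{kl}|\le1$. So $|x_{kl}|\ge4\tau$ with probability at least $1/(2\kappa)$. Negating all $b_l$ if necessary, we may assume $\Pr[x_{kl}\ge4\tau]\ge1/(4\kappa)$. Add one coordinate to make each $a_k$ a unit vector, with $b_l$ zero in that coordinate.

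Draw $t$ independent standard Gaussian vectors. Let $U$ be the set of items $k$ for which $a_k$ has nonnegative inner product with all of them. Define $V$ in the same way from $b_l$. Then
$$\Pr[(k,l)\in U\times V]=4^{-t}\big(1+\tfrac2\pi\arcsin x_{kl}\big)^t.$$
This is at most $4^{-t}(1+\tau)^t$ if $|M_{kl}|\le\tau$. It is at least $4^{-t}(1+\tau)^{2t}$ if $x_{kl}\ge4\tau$.

Choose the least $t$ with $(1+\tau)^t\ge8\kappa/\theta$. Let $P$ be the mass of $U\times V$, and let $P_{\rm bad}$ be the mass of its pairs with $|M_{kl}|\le\tau$. Then
$$\mathbb E[P-P_{\rm bad}/\theta]\ge4^{-t}(1+\tau)^t\,(2/\theta-1/\theta)\ge4^{-t}.$$
So some outcome has $P\ge4^{-t}$ and $P_{\rm bad}\le\theta P$. Condition on $U$ and on $V$ to obtain $\nu_0$ and $\nu_1$. ∎

*Proof of (c).* Fix $\theta$ and let $R=4^{t+1}$. We claim that for every $s\ge0$ and every $\nu$ there are distributions $\rho_1,\dots,\rho_{2^s}\le R^s\nu$ with
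$$\sum_{a<b}\mathrm{bad}(\rho_a,\rho_b)\le4\theta\binom{2^s}2.$$
The case $s=0$ is trivial.

For the inductive step, take $\nu_0,\nu_1$ from Lemma B.2. Condition $\nu_0$ on the items $k$ with $\mathrm{bad}(k,\nu_1)\le2\theta$, and apply the inductive hypothesis to get the first half of the sequence. Let $\bar\rho$ be the average of that half. Condition $\nu_1$ on the items $l$ with $\mathrm{bad}(\bar\rho,l)\le4\theta$, and apply the hypothesis again to get the second half. Both conditioning events have probability at least $\frac12$ by Markov's inequality. Pairs from different halves contribute at most $4\theta$ on average. This proves the claim.

Now take $\nu=q$, the least $s$ with $2^s>\bar\alpha$, and $\theta=4^{-s-1}$. Draw $k_a\sim\rho_a$ independently. With probability at least $\frac12$, every pair $a<b$ has $|M_{k_ak_b}|>\tau$. Some pair $a<b$ always has $H_{k_ak_b}=1$, since otherwise the $2^s$ actions would be distinct and would induce an acyclic graph. Therefore
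$$\tau^2/2\le\sum_{a<b}\mathbb E\big[H_{k_ak_b}M_{k_ak_b}^2\big]\le\tfrac12\,4^sR^{2s}\,\mathcal E.$$
Since $t=O(\sqrt m\log^{3/2}(2m\bar\alpha))$ and $s=O(\log(2\bar\alpha))$, Lemma B.1 gives (c). ∎

### B.4 Lower Bounds in Theorem 5.4

Both lower bounds use one construction with $2r$ states. Other values of $m$ are reached by repeating a state.

**Lemma B.3.** *Let $X\subseteq\{\pm1\}^r$ with $|X|\ge2$, and let $0<c<r$. Let $A_+$ be the largest size of a subset of $X$ in which no pair has inner product $c$. Define $A_-$ in the same way for $-c$. There is a list of $2r$ graphs on $X$ with acyclic numbers at most $A_++A_-$ such that*
$$\beta_\varepsilon\ge\frac{|X|}{3(1+r/c)^2}\qquad\text{whenever }\varepsilon\le\tfrac18\text{ and }\varepsilon(1+r/c)\le\tfrac12.$$

*Proof.* The states are the pairs $(l,s)\in[r]\times\{\pm1\}$. In state $(l,s)$, action $x$ observes itself and every $x'$ with $sx_l\langle x,x'\rangle=-c$. Among the actions with a given value $\zeta=sx_l$, every pair with inner product $-\zeta c$ is joined both ways. This bounds the acyclic number.

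Let $\mu$ be uniform. For an action $x'$, define $\lambda\in\Lambda_\varepsilon$ with marginal $\mu$ by
$$\mathbb E[\tfrac12-y\mid l,s]=\varepsilon\,(1+rsx'_l/c).$$
The row of $x$ depends on the state only through $\zeta=sx_l$, and
$$\mathbb E[\tfrac12-y\mid\zeta]=\varepsilon\,(1+\zeta\langle x,x'\rangle/c).$$
For $x\ne x'$, this vanishes whenever $x$ observes $x'$. So $D_{xx'}=0$. Data processing gives $D_{x'x'}\le3\varepsilon^2(1+r/c)^2$. Take $S=X$ and $\delta=\varepsilon$ in (4). ∎

*Proof of (d).* Frankl and Rödl (1987) proved that for every $\eta>0$ there is $\eta'>0$ with the following property. If $d$ is even and $\eta r<d<(1-\eta)r$, then a subset of $\{\pm1\}^r$ with no pair at Hamming distance $d$ has size at most $(2-\eta')^r$.

Take $r$ divisible by $6$, $X=\{\pm1\}^r$ and $c=r/3$. The inner products $\pm c$ correspond to the even distances $r/3$ and $2r/3$. Lemma B.3 gives $\bar\alpha\le2(2-\eta')^r$ and $\beta_\varepsilon\ge2^r/48$. ∎

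For (e), we thin the cube at random, an idea used by Alon and Szegedy (1999) for nearly orthogonal vectors. Let $r\equiv2\pmod4$ be large and put $b=\sqrt r/100$. Let $E$ be the set of $x\in\{\pm1\}^r$ with $\prod_lx_l=1$.

**Lemma B.4.** *Let $c\in\{2,-2\}$. If $A\subseteq E$ and $|A|\ge e^{-b}2^r$, then at least $|A|^2/(2\sqrt r)$ ordered pairs in $A$ have inner product $c$.*

*Proof.* Let $f=\mathbf 1_A$ and $a=|A|2^{-r}$. Let $W_k=\sum_{|I|=k}\hat f(I)^2$ be the Fourier weight at level $k$. Draw $x$ uniformly from the cube and $z$ uniformly from the vectors with coordinate sum $c$. With $xz$ the coordinatewise product,
$$\mathbb E[f(x)f(xz)]=\sum_k\chi_kW_k,\qquad\text{where }\chi_k=\mathbb E[z_1\cdots z_k].$$
Both $A$ and the support of $z$ lie in $E$. Hence $W_{r-k}=W_k$ and $\chi_{r-k}=\chi_k$. The levels $0$ and $r$ contribute $2a^2$.

The number $\binom rk\chi_k$ is the coefficient of $t^k$ in $(1-t^2)^{r/2-1}(1\pm t)^2$. For $k\le r/2$, its absolute value is at most $2\binom{r/2}{\lfloor k/2\rfloor}\le2\binom rk^{1/2}$. So
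$$|\chi_k|\le2\tbinom rk^{-1/2}\le2(k/r)^{k/2}.$$

Hypercontractivity (O'Donnell, 2014, Chapter 9) states that $\sum_k\rho^kW_k\le a^{2/(1+\rho)}$ for $\rho\in[0,1]$. The right side is at most $a^2e^{2\rho b}$. For $1\le k\le b$, taking $\rho=k/b$ gives $W_k\le a^2(e^2b/k)^k$. Thus
$$\sum_{1\le k\le b}|\chi_k|W_k\le2a^2\sum_{k\ge1}(e^2/100)^k\le a^2/5.$$
For $b<k\le r/2$, we have $|\chi_k|\le2r^{-b/4}$. Since $\sum_kW_k=a\le a^2e^b$, these levels contribute $o(a^2)$.

Therefore $\mathbb E[f(x)f(xz)]\ge a^2$. The number of pairs is then at least $|A|^2\binom r{r/2-1}2^{-r}\ge|A|^2/(2\sqrt r)$. ∎

*Proof of (e).* We use the argument of Kleitman and Winston (1982). Fix $c\in\{2,-2\}$, and join two vectors of $E$ if their inner product is $c$. Given an independent set $I$, start from $A=E$ and repeat the following while $|A|\ge e^{-b}2^r$:

- Take a vertex of maximum degree within $A$, breaking ties in a fixed order.
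- If it is not in $I$, delete it.
- If it is in $I$, record it and delete it together with its neighbors.

By Lemma B.4, each recorded vertex shrinks $A$ by a factor of at most $1-1/(2\sqrt r)$. So at most $2b\sqrt r+1\le r$ vertices are recorded. The recorded vertices determine the final set $A$, and every other element of $I$ lies in it. There are thus at most $2^{r^2}$ possible final sets, each of size less than $e^{-b}2^r$.

Form $X$ by keeping each vector of $E$ independently with probability $e^b2^{-r}$. A given final set contains $r^2$ or more kept vectors with probability at most $1/(r^2)!$. Take a union bound over the final sets and both values of $c$. With probability $1-o(1)$, we have $A_+,A_-\le r^2+r$ and also $|X|\ge e^b/4$.

Lemma B.3 with $c=2$ now gives $\bar\alpha\le2(r^2+r)\le m^2$. For $\varepsilon\le1/m$, it gives
$$\beta_\varepsilon\ge\frac{e^{\sqrt r/100}}{12\,(1+r/2)^2}=2^{\Omega(\sqrt m)}.\qquad∎$$
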